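\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{center}
{\Large\textbf{A Short Stability Proof for the Space-Time Particle Filter\\[3pt]
in Spatially Markov Models}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the space-time particle filter of Beskos, Crisan, Jasra, Kamatani and Zhou,
which tracks a signal in $\R^d$ using $N$ interacting local filters of $M$ particles each.
Their stability theorem concerns models that are Markov along the co-ordinates and whose
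predictive likelihoods have uniformly bounded ratios. It states that, once $M$ exceeds a
multiple of $d$, the asymptotic relative variance of the likelihood estimate at time $n$
is $\mathcal{O}(n)$ uniformly in $d$. We prove this by applying one elementary
second-moment inequality twice, first in space and then in time. The argument also gives
a bound for every finite $N$ and $M$. Two conditions that the original proof uses are
absent from its statement: the ratio bound at the first time-step, and a control over
time of the one-dimensional weight variances. We assume both, the second in a weaker form
than the original proof needs, and we show that the theorem is false if either is removed.
For bounded weights, the same lemma gives consistency of the algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $\R^d$ with transition density $f$ and known
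initial value $x_0$, observed through a likelihood $g$. The observations $y_1,y_2,\dots$
are fixed throughout. Set
\[
\hat q_p(x,dx')=f(x,x')g(x',y_p)\,dx',\qquad
\hat q_{p,n}=\hat q_{p+1}\cdots\hat q_n ,
\]
with $\hat q_{n,n}$ the identity. One wants to compute the normalizing constant
$p(y_{1:n})=\hat q_{0,n}1(x_0)$, assumed positive, and the filter
$\pi_n(\varphi)=\hat q_{0,n}\varphi(x_0)/p(y_{1:n})$.

Ordinary particle filters may need a number of samples exponential in $d$ for this task
\cite{bengtsson}. Localization can remove that cost, but it introduces a bias \cite{rebs}.
Beskos et al.\ \cite{stpf} proposed the space-time particle filter (STPF) for models with
a factorization
\begin{equation}\label{eq:factor}
f(x_{p-1},x_p)g(x_p,y_p)=\prod_{j=1}^d\alpha_{p,j}(y_p,x_{p-1},x_p(1{:}j)).
\end{equation}
Local filters with $M$ particles run through the co-ordinates $j$, and a global filter
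resamples $N$ of these local filters at each time $p$. The main stability result,
\cite[Theorem 3.3]{stpf}, bounds the asymptotic relative variance $\sigma_n^2$ of the
normalizing constant estimate in a spatially Markov model:
\begin{equation}\label{eq:goal}
\sigma_n^2\le n\bar c\Big(\frac dM+1\Big)\qquad
\text{for all }n,d\ge1\text{ and }M\ge\bar c\,d .
\end{equation}
(All references to \cite{stpf} are to the arXiv version of December 2014.)
The proof there builds a Feynman--Kac model on the histories of the local filters,
identifies its semigroup by an unbiasedness theorem, and splits each term in the formula
for $\sigma_n^2$ into a local error and a correction factor. The dependence on $d$ is then
imported from a non-asymptotic variance theorem, \cite[Theorem 16.4.1]{dm13}, together
with an extension attributed to a personal communication.

Our proof replaces these steps with a single lemma, proved from scratch in half a page.
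Under a ratio condition on the semigroup, the lemma says that \emph{if the weights of a
particle filter have bounded relative second moments, then so does its normalizing
constant estimate}. In the STPF, the normalizing constant estimate of the local filter is
the weight of the global filter. The conclusion of the lemma at the local level is
therefore its hypothesis at the global level, and \eqref{eq:goal} follows by using it twice.

The hypotheses need one comment. Under only the assumptions printed in \cite{stpf},
\eqref{eq:goal} is false (Proposition~\ref{prop:need}). The proof in \cite{stpf} also uses
the ratio condition at time $0$, and an estimate that forces the one-dimensional weights
to have relative variances bounded in time. We prove \eqref{eq:goal} under the first of
these conditions and an averaged form of the second; see Remark~\ref{rem:hyp}.

The ingredients have clear antecedents. The martingale in our lemma is Del Moral's
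\cite[Chapter 7]{dm04}; see \cite{golowich} for a recent use. Variance bounds linear in
the number of steps were obtained in \cite{cerou} by coalescent tree expansions. The
closest precursor of our lemma is the martingale second-moment bound of Whiteley, Lee and
Heine \cite[Theorem 2]{wlh}. It assumes a bound on the ratio of the largest to the
smallest weight, and for the global filter that ratio is in general exponential in $d$.
Treating a whole filter as one particle is the island construction of \cite{verge}, also
used in \cite{stpf}, and \eqref{eq:link} below is the analogue of \cite[Theorem 1]{verge}.
That unbiasedness passes from one level of nesting to the next is the `proper weighting'
principle of Naesseth, Lindsten and Sch\"on \cite{nsmc}, who also compute asymptotic
variances of their nested filter for product models \cite{nsmc2}. What we add is a form of
the second-moment bound that passes between levels in the same way.

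Section~\ref{sec:algo} describes the STPF as one algorithm used at two levels.
Section~\ref{sec:theory} states the lemma and deduces consistency and the main result,
Theorem~\ref{theo:markov}. For completeness it also treats the i.i.d.\ model of
\cite{stpf}. Section~\ref{sec:summary} concludes, and the remaining proofs are in the
appendices. The main result needs only Sections~\ref{sec:algo}, \ref{sec:lemma} and
\ref{sec:markov} and Appendix~\ref{app:lemma}.

\section{The Space-Time Particle Filter}\label{sec:algo}

Test functions are bounded and measurable, $\|\cdot\|_\infty$ is the supremum norm, and
$\mu(\varphi)=\int\varphi\,d\mu$.

\subsection{A Generic Particle Filter}\label{sec:generic}

Let $E_0,\dots,E_T$ be measurable spaces. A \emph{move} at step $t$ is a Markov kernel
that takes $x\in E_{t-1}$ and returns a random pair $(W_t,\xi_t)\in[0,\infty)\times E_t$,
where the weight $W_t$ is bounded by a constant. Write
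\[
K_t\varphi(x)=\E_x[W_t\varphi(\xi_t)],\qquad K_{t,T}=K_{t+1}\cdots K_T ,
\]
with $K_{T,T}$ the identity.

The filter starts from $m$ given points of $E_0$, with empirical measure $\mu_0=\nu_0$,
and from $Z_0=1$. At step $t$ it applies the move independently to each particle, obtains
pairs $(W_t^l,\xi_t^l)$, $1\le l\le m$, and sets
\[
Z_t=\frac{Z_{t-1}}m\sum_{l=1}^mW_t^l,\qquad
\nu_t=\frac{\sum_lW_t^l\,\delta_{\xi_t^l}}{\sum_lW_t^l}.
\]
(If all the weights vanish, $\nu_t$ is formed with equal weights.) It then draws $m$ new
particles independently from $\nu_t$. Their empirical measure is $\mu_t$. In all cases
\begin{equation}\label{eq:step}
Z_t\,\nu_t(\varphi)=\frac{Z_{t-1}}m\sum_{l=1}^mW_t^l\,\varphi(\xi_t^l).
\end{equation}

\subsection{The Local and Global Filters}

Choose proposal densities $q_{p,j}(x_p(j)\,|\,x_{p-1},x_p(1{:}j-1))$ and write
$\alpha_{p,j}=G_{p,j}\,q_{p,j}$. As in \cite{stpf}, each $G_{p,j}$ is assumed bounded
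throughout. A \emph{cloud} is an element $\bx=(x^1,\dots,x^M)$ of $(\R^d)^M$. For a
function $\varphi$ on $\R^d$, let $\overline\varphi(\bx)=M^{-1}\sum_l\varphi(x^l)$.

The \emph{local filter} at time $p$ is the generic filter with $T=d$, $m=M$ and
$E_j=\R^{d+j}$, started from a cloud $\bx$. Its $j$-th move appends to
$(x_{p-1},x_p(1{:}j-1))$ a co-ordinate drawn from $q_{p,j}$, with weight $G_{p,j}$.
It returns the weight $\bG_p=Z_d$ and the cloud $\bx'$ formed by the last $d$
co-ordinates of its final particles.

The \emph{global filter} is the generic filter with $T=n$, $m=N$ and $E_p=(\R^d)^M$.
Its $p$-th move is the local filter $\bx\mapsto(\bG_p,\bx')$, whose weight is at most
$\prod_j\|G_{p,j}\|_\infty$. Every particle starts at the cloud $(x_0,\dots,x_0)$, and we
write $\bK_p$ for the kernels. This is the STPF with multinomial resampling, and its
estimates are
\[
p^N(y_{1:n})=Z_n,\qquad \pi_n^N(\varphi)=\mu_n(\overline\varphi).
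\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Two Moments of a Particle Filter}\label{sec:lemma}

The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lem}\label{lem:main}
Consider the generic filter, with any $m\ge1$ and any starting points.
\begin{itemize}
\item[(a)] We have $\E[Z_T\mu_T(\varphi)]=\mu_0(K_{0,T}\varphi)$. If all weights are at
most $w$, then $\Var(Z_T\mu_T(\varphi))\le2Tw^{2T}\|\varphi\|_\infty^2/m$.
\item[(b)] Let $b_t=K_{t,T}1$. Suppose that, for all $x,x'$,
\begin{equation}\label{eq:hyp}
0<b_t(x)\le c\,b_t(x')\quad(0\le t\le T),\qquad
\E_x[W_t^2]\le\kappa_t\,\E_x[W_t]^2\quad(1\le t\le T).
\end{equation}
Then
\[
\E[Z_T^2]\le\E[Z_T]^2\prod_{t=1}^T\Big(1+\frac{c^3\kappa_t-1}{m}\Big).
\]
\end{itemize}
\end{lem}

By \eqref{eq:factor}, the $d$ kernels of the local filter compose to $\hat q_p$ on
functions of the last $d$ co-ordinates. Part (a) for the local filter therefore reads
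$\bK_p\overline\varphi=\overline{\hat q_p\varphi}$. Iterating gives
\begin{equation}\label{eq:link}
\bK_{p,n}\overline\varphi=\overline{\hat q_{p,n}\varphi},\qquad 0\le p\le n .
\end{equation}

\subsection{Consistency}

We first recover \cite[Theorem 3.1]{stpf}.

\begin{theorem}\label{theo:consis}
Let each $G_{p,j}$ be bounded, and fix $n,d,M\ge1$ and a bounded measurable $\varphi$.
Then $p^N(y_{1:n})\to p(y_{1:n})$ and $\pi_n^N(\varphi)\to\pi_n(\varphi)$ in probability
as $N\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}(a) for the global filter and \eqref{eq:link}, the product
$p^N(y_{1:n})\pi_n^N(\varphi)$ has mean $\hat q_{0,n}\varphi(x_0)$ and variance
$\mathcal O(1/N)$. The choice $\varphi=1$ gives the first claim, and division gives the
second.
\end{proof}

\subsection{Stability for the i.i.d.\ Model}\label{sec:iid}

Nothing in this subsection is used later. Let $\alpha_{p,j}=\alpha(x_p(j))$ and
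$q_{p,j}=q(x_p(j))$, with $\alpha/q$ bounded above and away from zero. Scale $\alpha$ to
be the density of a probability measure $\pi$, and let $v=\int\alpha^2/q\,dx-1$.
Run the algorithm without global resampling. For the $i$-th cloud, put
$V^i=\prod_{p\le n}\bG_p^i$ and $\omega^i=V^i/\sum_{i'}V^{i'}$, and let $\check X^{i,l}$
be the last co-ordinate of its $l$-th particle at time $n$. The next result is proved in
Appendix~\ref{app:iid}.

\begin{theorem}\label{theo:iid}
In this setting, fix $n,N\ge1$, $\lambda>0$ and a bounded measurable $\varphi$ on $\R$.
Let $d\to\infty$ with $d/M\to\lambda$, and set $s=n\lambda v$.
\begin{enumerate}
\item For $1\le r<\infty$, we have
$\sum_i\omega^iM^{-1}\sum_l\varphi(\check X^{i,l})\to\pi(\varphi)$ in $L_r$.
\item For $2\le r<\infty$ there is a constant $B_r$, depending only on $r$, such that for
each fixed $l$
\[
\lim_{d\to\infty}\Big\|\sum_{i=1}^N\omega^i\varphi(\check X^{i,l})-\pi(\varphi)\Big\|_r
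\le\frac{B_r\|\varphi\|_\infty}{\sqrt N}\,e^{s(r-1)/2}.
\]
For $1\le r<2$ the bound for $r=2$ applies.
\end{enumerate}
\end{theorem}

\begin{rem}
This is \cite[Theorem 3.2]{stpf} with a corrected constant in part 2. The constant printed
there follows from ours when $n=1$ and $r\ge2$. It cannot hold in general, because it does
not depend on $n$, and for $r=1$ it does not depend on $\lambda$ either. Indeed, as
$s\to\infty$, one of the $N$ log-normal weights in Appendix~\ref{app:iid} dominates the
others. The limiting error then tends to $\|\varphi-\pi(\varphi)\|_{L_r(\pi)}$, whatever
the value of $N$.
\end{rem}

\subsection{Stability for the Markov Model}\label{sec:markov}

We make the following assumptions.
\begin{itemize}
\item[(\textbf{A1})] There are functions $h_p=h(y_p,\cdot)\ge0$ and a Markov transition
density $k$ on $\R$, the same for every $d$, such that
\[
\alpha_{p,j}=h_p(x_p(j))\,k(x_p(j-1),x_p(j)),\qquad x_p(0):=x_{p-1}(d).
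\]
The proposal is $k$, so that $G_{p,j}=h_p(x_p(j))$.
\item[(\textbf{A2})] There is a $c<\infty$ such that
$0<\hat q_{p,n}1(x)\le c\,\hat q_{p,n}1(x')$ for all $d\ge1$, $0\le p<n$ and
$x,x'\in\R^d$.
\end{itemize}
The relative second moment of a one-dimensional weight at time $p$ is at most
\[
\rho_p=\sup_{u\in\R}\frac{k(h_p^2)(u)}{k(h_p)(u)^2},\qquad\text{where }
k(\varphi)(u)=\int k(u,u')\varphi(u')\,du'.
\]
Each $\rho_p$ is finite, since $h_p$ is bounded and (A2) with $d=1$ gives
$\inf k(h_p)>0$. The last assumption restricts only the growth of $\rho_p$ in time.
\begin{itemize}
\item[(\textbf{A3})] There are $\epsilon>0$ and $C<\infty$ such that
$\sum_{p=1}^ne^{\epsilon\rho_p}\le Cn$ for all $n$.
\end{itemize}
It holds whenever $\sup_p\rho_p<\infty$. In particular, it is automatic if the
observations take finitely many values.

As in \cite{stpf}, $\sigma_n^2$ denotes the variance in the central limit theorem
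\cite[Proposition 9.4.2]{dm04} for the global filter: for fixed $n,d,M$,
\begin{equation}\label{eq:clt}
\sqrt N\Big(\frac{p^N(y_{1:n-1})}{p(y_{1:n-1})}-1\Big)\Rightarrow\mathcal N(0,\sigma_n^2)
\qquad(N\to\infty),
\end{equation}
with $\sigma_1^2=0$. This limit serves only to define $\sigma_n^2$.

\begin{theorem}\label{theo:markov}
Assume (A1--2), with each $h_p$ bounded, and set
$R_p=\big(1+(c^3\rho_p-1)/M\big)^d$. Then for all $n,d,M,N\ge1$,
\begin{equation}\label{eq:main}
\E\Big[\Big(\frac{p^N(y_{1:n})}{p(y_{1:n})}-1\Big)^2\Big]
\le\prod_{p=1}^n\Big(1+\frac{c^3R_p-1}{N}\Big)-1,
\qquad
\sigma_{n+1}^2\le\sum_{p=1}^{n}(c^3R_p-1).
\end{equation}
If (A3) also holds, then with $\bar c=c^3\max\{C,1/\epsilon\}$,
\[
\sigma_n^2\le n\bar c\le n\bar c\Big(\frac dM+1\Big)\qquad
\text{for all }n,d\ge1\text{ and }M\ge\bar c\,d .
\]
\end{theorem}

\begin{proof}
\emph{In space.} Consider the local filter at time $p$, and let
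$L(u,du')=k(u,u')h_p(u')\,du'$. By (A1), $b_j(z)=L^{d-j}1(u)$, where $u$ is the last
co-ordinate of $z$. For $j<d$ this is the function $\hat q_{p-1,p}1$ of the model in
dimension $d-j$, and $b_d=1$. So (A2) gives the first condition in \eqref{eq:hyp}. The
second holds with $\kappa_j=\rho_p$, by definition. Lemma~\ref{lem:main}(b) yields
\begin{equation}\label{eq:local}
\E_{\bx}[\bG_p^2]\le R_p\,\E_{\bx}[\bG_p]^2\qquad\text{for every cloud }\bx .
\end{equation}

\emph{In time.} For the global filter, \eqref{eq:link} gives
$b_p=\overline{\hat q_{p,n}1}$, which lies between the infimum and the supremum of
$\hat q_{p,n}1$. So (A2) again gives the first condition in \eqref{eq:hyp}. The second is
\eqref{eq:local}, with $\kappa_p=R_p$. Since $\E[p^N(y_{1:n})]=p(y_{1:n})$ by
Lemma~\ref{lem:main}(a) and \eqref{eq:link}, Lemma~\ref{lem:main}(b) is the first
inequality in \eqref{eq:main}. Multiply it by $N$ and let $N\to\infty$. Fatou's lemma for
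the weak limit \eqref{eq:clt} gives the second inequality.

Finally, under (A3) and for $M\ge\bar cd$, we have
$R_p\le\exp(c^3\rho_pd/M)\le e^{\epsilon\rho_p}$. Hence
$\sigma_n^2\le c^3Cn\le\bar cn$.
\end{proof}

\begin{rem}
In \cite{stpf}, $\sigma_{n+1}^2$ is also written as an explicit sum. Its $p$-th term,
$p\le n$, is the relative variance of $\bG_p\,b_p(\bx')$ when the input cloud has a
certain law, and its last term is zero. Inequality \eqref{eq:one} below, with
\eqref{eq:local}, bounds the $p$-th term by $c^3R_p-1$ for every input law. If the sum is
taken as the definition, no central limit theorem is involved.
\end{rem}

\begin{rem}
The first bound in \eqref{eq:main} gives stability at fixed $N$. Under (A1--2), if
$\rho_p\le\rho$ for all $p$ and $M\ge d$, the relative variance is at most
$\exp(c^3e^{c^3\rho}n/N)-1$ in every dimension. Moreover, (A1) was used only to check
\eqref{eq:hyp} for the local filter. So \eqref{eq:main} holds for any model
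\eqref{eq:factor} with bounded weights that satisfies (A2) and whose local filter at each
time $p$ satisfies \eqref{eq:hyp} with constants $c$ and $\rho_p$. The factors may then
vary with $j$ and $d$, and may involve several earlier co-ordinates.
\end{rem}

\begin{rem}\label{rem:hyp}
The statement of \cite[Theorem 3.3]{stpf} has (A2) only for $p\ge1$, and omits (A3). Its
proof relies on both. First, it applies (A2) to $\hat q_{p-1,p}1$ for every $p\ge1$.
Second, it asserts that the relative variance of $\bG_p$ is at most
$\tilde c(2+e)d/M$ for all $d\ge1$ and $M\ge\tilde cd$, with $\tilde c$ independent of $p$
and of the cloud. For $d=1$ and a cloud concentrated at one point, this says
$\rho_p\le1+\tilde c(2+e)$, which is stronger than (A3).
\end{rem}

Neither addition can be removed. The following is proved in Appendix~\ref{app:need}.

\begin{prop}\label{prop:need}
Assume (A1), with each $h_p$ positive and bounded.
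\begin{enumerate}
\item If $k(u,\cdot)$ does not depend on $u$, then (A2) holds with $c=1$, both bounds in
\eqref{eq:main} are equalities, and \eqref{eq:goal} holds for some $\bar c$ if and only if
(A3) holds. There are such models in which (A3) fails.
\item There is a model satisfying (A3), and (A2) for $1\le p<n$, in which
\eqref{eq:goal} fails for every $\bar c$.
\end{enumerate}
\end{prop}

When $h_p$ does not depend on $p$, the first equality in part 1 is the identity of
\cite[Proposition 3.1]{stpf}.

\section{Summary}\label{sec:summary}

Under a ratio condition, a bound on relative second moments passes from the weights of a
particle filter to its normalizing constant estimate. Two uses of this fact give the
dimension-free variance bound for the STPF under (A1--3), along with a version for finite
$N$. For the Markov model, our bounds concern the normalizing constant under multinomial
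resampling. We have not addressed time-uniform errors of the filter itself, or models in
which the ratio in (A2) grows with $d$.

\appendix

\section{Proof of Lemma \ref{lem:main}}\label{app:lemma}

\begin{proof}[Proof of (a)]
Let $\varphi_t=K_{t,T}\varphi$, and consider the sequence
\[
\mu_0(\varphi_0),\quad Z_1\nu_1(\varphi_1),\quad Z_1\mu_1(\varphi_1),\quad\dots,\quad
Z_T\nu_T(\varphi_T),\quad Z_T\mu_T(\varphi_T).
\]
Given everything simulated before it, each term after the first is an average of $m$
independent variables bounded by $w^T\|\varphi\|_\infty$, and its mean is the preceding
term. For a move, this follows from \eqref{eq:step} and $K_t\varphi_t=\varphi_{t-1}$. For
a resampling, it follows from the definition of $\mu_t$. The sequence is thus a martingale
with $2T$ increments, each of variance at most $w^{2T}\|\varphi\|_\infty^2/m$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $t\ge1$ and let $U=W_tb_t(\xi_t)$. Then
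$\E_x[U]=b_{t-1}(x)\ge(\inf b_t)\,\E_x[W_t]$, so \eqref{eq:hyp} gives
\[
\E_x[U^2]\le(\sup b_t)^2\,\kappa_t\,\E_x[W_t]^2\le c^2\kappa_t\,b_{t-1}(x)^2 .
\]
For any probability measure $\nu$ on $E_{t-1}$ we have $b_{t-1}\le c\,\nu(b_{t-1})$, and
hence
\begin{equation}\label{eq:one}
\int\E_x[U^2]\,\nu(dx)\le c^3\kappa_t\,\nu(b_{t-1})^2 .
\end{equation}

Let $\mathcal F_{t}$ be generated by the simulation up to the moves of step $t$, before
the resampling at that step, with $\mathcal F_0$ trivial. Given $\mathcal F_{t-1}$, the
$m$ particles entering step $t$ are independent, and the average of their laws is
$\nu_{t-1}$. (They are deterministic if $t=1$ and i.i.d.\ if $t>1$.) So the variables
$U^l=W_t^lb_t(\xi_t^l)$ are conditionally independent, and their average $\bar U$ has
conditional mean $a=\nu_{t-1}(b_{t-1})$. By \eqref{eq:one} and Jensen's inequality,
\[
\Var(\bar U\,|\,\mathcal F_{t-1})
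=\frac1{m^2}\sum_{l=1}^m\Big(\E[(U^l)^2|\mathcal F_{t-1}]-\E[U^l|\mathcal F_{t-1}]^2\Big)
\le\frac{c^3\kappa_t-1}{m}\,a^2 .
\]
Put $S_t=Z_t\nu_t(b_t)$. Then $S_{t-1}=Z_{t-1}a$, and $S_t=Z_{t-1}\bar U$ by
\eqref{eq:step}. Therefore
\[
\E[S_t^2\,|\,\mathcal F_{t-1}]\le\Big(1+\frac{c^3\kappa_t-1}{m}\Big)S_{t-1}^2 .
\]
Take expectations and iterate. This proves the claim, because $S_T=Z_T$ and, by (a),
$S_0=\mu_0(b_0)=\E[Z_T]$.
\end{proof}

\section{Proof of Theorem \ref{theo:iid}}\label{app:iid}

As in \cite{stpf}, we pass through a log-normal limit for the weights. Here it follows from
Lyapunov's central limit theorem. Put $\psi=\varphi-\pi(\varphi)$.

All proposed co-ordinates are i.i.d. Hence $V^i$ is a product of $nd$ independent copies
of a variable $A$, the average of $M$ independent weights with mean $1$ and variance $v$.
Call the last factor $A^i$. The last space-step is a one-step particle filter, so
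Lemma~\ref{lem:main}(a) gives $A^i\to1$ and $A^iM^{-1}\sum_l\psi(\check X^{i,l})\to0$ in
probability. Part 1 follows by bounded convergence, since $N$ is fixed and the $\omega^i$
sum to one. By exchangeability in $l$, we also get
$\E[\varphi(\check X^{i,l})]\to\pi(\varphi)$ for every bounded measurable $\varphi$.

The variable $A$ stays in a fixed compact subset of $(0,\infty)$, and
$\E|A-1|^3=\mathcal O(M^{-3/2})$. By Taylor's formula, the mean, variance and third
absolute moment of $\log A$ are $-v/(2M)$, $v/M$ and $0$, each up to
$\mathcal O(M^{-3/2})$. Lyapunov's theorem gives
$\log(V^i/A^i)\Rightarrow\mathcal N(-s/2,s)$. Now $V^i/A^i$ is independent of
$\check X^{i,l}$, and different clouds are independent. So the bounded error in part 2
converges in law, with all its absolute moments, to
\[
\mathcal E=\frac{\sum_i\Lambda_i\psi(\zeta_i)}{\sum_i\Lambda_i}
=\frac1N\sum_{i=1}^N\Lambda_i\psi(\zeta_i)-\frac{\mathcal E}N\sum_{i=1}^N(\Lambda_i-1).
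\]
Here $\log\Lambda_i\sim\mathcal N(-s/2,s)$, $\zeta_i\sim\pi$, and all these variables are
independent. For centred i.i.d.\ variables $D_i$ and $r\ge2$, the Marcinkiewicz--Zygmund
inequality gives $\|N^{-1}\sum_iD_i\|_r\le C_r\|D_1\|_r/\sqrt N$, with $C_r$ depending
only on $r$. Apply it to both sums on the right. Since
$|\mathcal E|\le\|\psi\|_\infty\le2\|\varphi\|_\infty$ and
$\|\Lambda_1\|_r=e^{s(r-1)/2}\ge1$, part 2 holds with $B_r=6C_r$.\hfill$\square$

\section{Proof of Proposition \ref{prop:need}}\label{app:need}

\begin{proof}[Proof of 1]
The functions $\hat q_{p,n}1$ are constant, and all proposed co-ordinates are i.i.d.
Each $\bG_p$ is a product of $d$ independent averages of $M$ i.i.d.\ weights, so its
relative second moment is exactly $R_p=(1+(\rho_p-1)/M)^d$. In the same way,
$p^N(y_{1:n})$ is a product of $n$ independent averages, the $p$-th being of $N$ i.i.d.\
copies of $\bG_p$. This gives both equalities in \eqref{eq:main}.

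Theorem~\ref{theo:markov} shows that (A3) implies \eqref{eq:goal}. Conversely, assume
\eqref{eq:goal}. Take $M=ad$ for a positive integer $a\ge\bar c$, and let $d\to\infty$ in
the formula for $\sigma_{n+1}^2$. This gives
\[
\sum_{p=1}^n\big(e^{(\rho_p-1)/a}-1\big)\le2\bar c\,(n+1),
\]
which implies (A3) with $\epsilon=1/a$.

For an example, let $k(u,\cdot)$ be the standard normal density and
$h(y,u)=e^{-(y-u)^2/2}$. Then $\rho_p=\frac2{\sqrt3}e^{y_p^2/6}$, and (A3) fails for the
record $y_p=p$.
\end{proof}

\begin{proof}[Proof of 2]
Let $x_0=0$ and $h_p\equiv1$ for $p\ge2$, so that $\hat q_{p,n}1\equiv1$ for $p\ge1$.
For an integer $i\ge1$ and $u\in[i,i+1)$, let $h_1(u)=e^{-1/i}$ and let $k(u,\cdot)$ be
uniform on $[i,i+1)$. For $u<1$, let $h_1(u)=1$ and
$k(u,u')\propto\lfloor u'\rfloor^{-3}$ on $[1,\infty)$. Then $\rho_p\le e$ for all $p$, so
(A3) holds.

At time $1$, particle $l$ first enters an interval $[I_l,I_l+1)$, and its descendants never
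leave it. The $I_l$ are i.i.d., with $\mathbb P(I_l=i)\propto i^{-3}$. By the martingale
in Appendix~\ref{app:lemma},
\[
\E[\bG_1\,|\,I_1,\dots,I_M]=\frac1M\sum_{l=1}^Me^{-d/I_l}.
\]
A Riemann sum gives
$d^2\sum_ii^{-3}e^{-d/i}\to\int_0^\infty x^{-3}e^{-1/x}dx=1$. The first and second moments
of $e^{-d/I_l}$ are therefore both of order $d^{-2}$, and its relative variance is of
order $d^2$. Since $\sigma_2^2=\Var(\bG_1)/\E[\bG_1]^2$ and conditional expectation does
not increase variance, there is a $\delta>0$ such that $\sigma_2^2\ge\delta d^2/M$ for all
large $d$. This is unbounded along $M=ad$ for every positive integer $a$, so
\eqref{eq:goal} fails.
\end{proof}

\end{document}
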